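# Denoising Loss Floors Do Not Determine Bounded Data, or Even Its Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of Denoising Score Matching (DSM) has a floor that no model can go below, equal to the average conditional variance of the regression target. As a function of the noise level, this floor is used to design training schedules and to study the geometry of data. *Does it determine the data distribution up to a rigid motion?* On the real line this is the MMSE conjecture of Guo, Wu, Shamai and Verdú, which was recently refuted for unrestricted laws. We answer the question for bounded data in every dimension $d\ge3$. The answer is no, even for smooth log-concave densities, and for $d\ge5$ a continuous family of non-congruent laws shares one floor. For $d\ge8$ we give pairs whose floors agree for every score order and every smooth isotropic noise, and whose first-order variance matrices have the same spectral distribution. One pair consists of the uniform laws on $\mathrm{Sp}(2)$ and $S^7\times S^3$ in $\mathbb R^{16}$, so these quantities together do not determine the homotopy type of the data manifold. In contrast, a generic dataset of nearly equidistant points is determined by its first-order Gaussian floor.

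## 1 INTRODUCTION

Diffusion models are trained by regressing onto a random target whose conditional mean is the score (Vincent, 2011). Zhang et al. (2025) show that this regression is heteroscedastic. The conditional variance of the target changes with the noisy input, and it is large in the valleys between modes. For any score order and any smooth noise, they identify the smallest attainable loss with the average of this variance. We call that value the *floor*.

Because the floor depends only on the data and the noise, it serves as a description of the data. It has been estimated on image datasets to design training schedules (Xu et al., 2025), and related to intrinsic dimension (Yeats et al., 2025). It is therefore useful to know how complete the description is.

For scalar data and Gaussian noise, Guo et al. (2011, Conjecture 1) conjectured that the curve determines the law up to translation and reflection. Ledoux (2016) and Mansanarez et al. (2023) proved cases of this for moment-determinate laws. A recent preprint (arXiv:2612.27963) gives a counterexample on the line. It also shows that there is none when one law has finite support and the other has compact support. Data in generative modeling are bounded and multivariate, and to our knowledge no counterexample with bounded support was known in any dimension.

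The floor averages a variance over space, so it can survive a volume-preserving rearrangement of the noisy inputs. The difficulty is that the rearranged densities must again be the noisy densities of a single law, at all noise levels at once. We find two rearrangements with this property. Our contributions are:

- **Bounded counterexamples in every dimension $d\ge3$.** Two non-congruent, smooth, compactly supported, log-concave densities have the same Gaussian floor at all noise levels. For $d\ge5$ there is a continuum of them (Theorem 3.1).

- **All orders and general noise.** A mirror operation on laws preserves the floor of every order under every smooth isotropic noise. It also preserves the distribution of the eigenvalues of the first-order variance (Theorem 3.5).

- **Topology is not determined.** The mirror operation can change the homotopy type of the data manifold. Arbitrarily many homotopy types can share all their floors (Theorem 3.7).

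- **A positive result for datasets.** Generic nearly equidistant datasets are determined by their floor, because the valleys between data points can be detected one at a time (Theorem 3.9).

## 2 PRELIMINARIES

**Denoising targets and their variance:** Throughout, the data law $\mu$ is a compactly supported probability measure on $\mathbb R^d$. Two laws are *congruent* if a Euclidean isometry carries one to the other. A *smooth isotropic noise* has density $\nu(w)=\tau(|w|^2)$, where $\tau:[0,\infty)\to(0,\infty)$ is smooth. Gaussian and multivariate Student noises of any scale are examples.

Let $x\sim\mu$ and $y=x+w$ with $w\sim\nu$ independent, so that $y$ has the smooth positive density $p=\nu*\mu$. The order-$k$ score is $s_k=\nabla^k\log p$. The targets of Zhang et al. (2025) are
$$
h_1(x,y)=\nabla_y\log\nu(y-x),\qquad h_k=\nabla_yh_{k-1}+h_{k-1}\otimes(h_1-s_1).
$$
Since $h_1-s_1=\nabla_y\log(\nu(y-x)/p(y))$, the recursion has the solution
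$$
h_k(x,y)=\frac{p(y)}{\nu(y-x)}\,\nabla_y^{k-1}\!\left(\frac{\nabla\nu(y-x)}{p(y)}\right).\tag{1}
$$
Integrating against the posterior gives $\mathbb E[h_k\mid y]=s_k(y)$. The minimum of the order-$k$ DSM loss over all models is therefore the floor
$$
L_k(\mu,\nu)=\int p(y)\operatorname{tr}V_k(y)\,dy\in[0,\infty],\qquad V_k(y)=\operatorname{Cov}(h_k\mid y).
$$

**The Gaussian floor:** Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ and write $\ell_\mu(\sigma)=L_1(\mu,\varphi_\sigma)$. Then $\sigma^4\ell_\mu(\sigma)=\mathbb E|x-\mathbb E[x\mid y]|^2$ is the minimum mean-square error (MMSE). With $p_\sigma=\varphi_\sigma*\mu$, de Bruijn's identity (Stam, 1959) gives
$$
\ell_\mu(\sigma)=\frac d{\sigma^2}-\int\frac{|\nabla p_\sigma|^2}{p_\sigma}
=\frac d{\sigma^2}+2\,\frac{\partial}{\partial(\sigma^2)}\int p_\sigma\log p_\sigma .\tag{2}
$$

**The quaternionic Hopf map:** We identify the quaternions $\mathbb H$ with $\mathbb R^4$. All inner products are real, and scalars act on $\mathbb H^2=\mathbb R^8$ from the right. For $c=(c_0,c_1)\in\mathbb R\times\mathbb H=\mathbb R^5$ and $b\in\mathbb H^2$, set
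$$
Q_c=\begin{pmatrix}c_0&c_1\\ \bar c_1&-c_0\end{pmatrix},\qquad
\eta(b)=\big(|b_1|^2-|b_2|^2,\ 2b_1\bar b_2\big).
$$
As a real operator, $Q_c$ is symmetric and traceless. Direct multiplication gives
$$
Q_cQ_{c'}+Q_{c'}Q_c=2\langle c,c'\rangle I,\qquad \langle Q_cb,b\rangle=\langle c,\eta(b)\rangle,\qquad|\eta(b)|=|b|^2.\tag{3}
$$
For $c\ne0$, the two eigenspaces of $Q_c$ are orthogonal quaternionic lines. The fibres $\eta^{-1}(\pm c)$ are the spheres of radius $|c|^{1/2}$ in these lines. Each fibre is one orbit of the action $b\mapsto bu$, $|u|=1$.

For a unit vector $e\in\mathbb R^5$, the operator $Q_e$ is orthogonal, and (3) gives
$$
\eta(Q_eb)=2\langle e,\eta(b)\rangle e-\eta(b).\tag{4}
$$

## 3 ANALYSIS

We first treat the Gaussian floor in low dimension (Section 3.1). We then construct laws that no score order and no smooth isotropic noise can separate (Section 3.2). Finally, we turn to finite datasets (Section 3.3). All proofs are in Appendix A.

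### 3.1 Bounded laws with the same Gaussian floor

Let $\mathbb A$ be $\mathbb C$ or $\mathbb H$, of real dimension $m\in\{2,4\}$, and let $d>m$. Write points of $\mathbb R^d$ as $(v,z)\in\mathbb A\times\mathbb R^{d-m}$. Define
$$
\alpha(v)=e^{-1/(1-|v|^2)}\mathbf 1_{|v|<1},\qquad\beta(z)=e^{-1/(1-4|z|^2)}\mathbf 1_{|z|<1/2}.
$$
For a purely imaginary unit $\iota\in\mathbb A$, let $\mu_\iota$ have density proportional to
$$
\alpha(v)\beta(z)\Big[1+\varepsilon\,\big\langle v,\ (1+i|v|^2)(1+\iota|z|^2)\big\rangle\Big].\tag{5}
$$

**Theorem 3.1.** *For all sufficiently small $\varepsilon>0$:*

1. *Every $\mu_\iota$ has a smooth, compactly supported, log-concave density.*
2. *For every $\sigma>0$, the floor $\ell_{\mu_\iota}(\sigma)$ does not depend on $\iota$.*
3. *If $\mu_\iota$ and $\mu_{\iota'}$ are congruent, then $\langle i,\iota\rangle=\langle i,\iota'\rangle$.*

*Thus $\mathbb A=\mathbb C$ and $\iota=\pm i$ give a non-congruent pair with the same floor for every $d\ge3$. For $d\ge5$, the choices $\mathbb A=\mathbb H$ and $\iota=i\cos\theta+j\sin\theta$, $\theta\in[0,\pi]$, give a continuous family of pairwise non-congruent laws with the same floor.*

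**Remark 3.2.** For $d=3$, the direction in which mass is displaced turns as $|v|$ grows, and it also turns as $|z|$ grows. The two laws differ in whether these turns have the same sense. Gaussian noise acts on the two factors in (5) separately, and the entropy depends only on the modulus of their product. The proof is in Appendix A.1.

### 3.2 Arbitrary order DSM with general isotropic noise

One might hope to recover the missing information from higher-order floors, from other noises, or from the distribution of the variance. The next construction shows that these do not suffice. We work on $\mathbb R^d=\mathbb R^D\times\mathbb H^2$ with $D\ge0$, and write points as $(a,b)$.

**Definition 3.3 (Mirror).** A measure or function is *fibred* if it is invariant under $(a,b)\mapsto(a,bu)$ for all unit quaternions $u$. Let $\lambda_{a,c}$ be the uniform law on $\{a\}\times\eta^{-1}(c)$. A fibred measure $\mu$ has the form below, where $\bar\mu$ is its image under $(a,b)\mapsto(a,\eta(b))$, and its *mirror* is $\mu^*$:
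$$
\mu=\int\lambda_{a,c}\,\bar\mu(da,dc),\qquad\mu^*=\int\lambda_{a,-c}\,\bar\mu(da,dc).
$$
The mirror of a fibred function $F(a,b)=G(a,\eta(b))$ is $F^*(a,b)=G(a,-\eta(b))$.

The mirror replaces $b$ by a random vector of the same length in the orthogonal quaternionic line. No single isometry does this on all fibres. However, any four fibres can be handled by one isometry, which gives the following lemma.

**Lemma 3.4 (Four points).** *Let $\mu,\mu_1,\dots,\mu_4$ be compactly supported fibred finite signed measures.*

1. *If $\kappa:(\mathbb R^d)^4\to\mathbb R$ is continuous and $\kappa(Oy_1,\dots,Oy_4)=\kappa(y_1,\dots,y_4)$ for all orthogonal $O$, then*
$$\int\kappa\,d(\mu_1\otimes\cdots\otimes\mu_4)=\int\kappa\,d(\mu_1^*\otimes\cdots\otimes\mu_4^*).$$
2. *If $K$ is continuous and radial, then $K*\mu$ is fibred and $(K*\mu)^*=K*\mu^*$.*
3. *For an integrable fibred function $F$, the mirror of the measure $F\,dy$ is $F^*dy$.*

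**Theorem 3.5.** *Let $\mu$ be a compactly supported fibred law and let $\nu$ be any smooth isotropic noise.*

1. *$L_k(\mu,\nu)=L_k(\mu^*,\nu)$ for every $k\ge1$.*
2. *For a noisy sample $y$, the joint distribution of $p(y)$, $|s_1(y)|$ and the ordered eigenvalues of $V_1(y)$ is the same for $\mu$ and $\mu^*$.*

**Remark 3.6.** By (1), the second moment of $h_k$ is a rotation-invariant multilinear expression in $p^2$, two copies of $1/p$, and $\mu$. Raising $k$ adds derivatives but does not add arguments, so four points suffice for every order. Part 2 also equates the weighted floors $\mathbb E\operatorname{tr}(WV_1)$ whenever $W$ is a nonnegative spectral function of $V_1$. Where $V_1$ is invertible, the Godambe weights $V_1^{-1}$ of the two laws have identically distributed spectra. The proofs are in Appendices A.2 and A.3.

It remains to show that the mirror can change the law. Let $S^7$ be the unit sphere of $\mathbb H^2$. Consider the pairs of unit vectors that are parallel, or orthogonal, over the quaternions:
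$$
M_\parallel=\{(a,b)\in S^7\times S^7:\ b\in a\mathbb H\},\qquad
M_\perp=\{(a,b)\in S^7\times S^7:\ b\perp a\mathbb H\}.
$$
Both are compact connected 10-dimensional submanifolds of $\mathbb R^{16}$.

**Theorem 3.7.** *Within each of the following families, all laws agree in the quantities of Theorem 3.5, for every order and every smooth isotropic noise.*

1. *For every $d\ge8$, a pair of non-congruent compactly supported laws on $\mathbb R^d$.*
2. *The uniform laws on $M_\parallel\cong S^7\times S^3$ and $M_\perp\cong\mathrm{Sp}(2)$. These manifolds are not homotopy equivalent.*
3. *For every $N\ge1$, the uniform laws on the $N+1$ manifolds $M_\parallel^{\,j}\times M_\perp^{\,N-j}\subset\mathbb R^{16N}$, $0\le j\le N$. No two of these manifolds are homotopy equivalent.*

**Remark 3.8.** The topological input is the classical computation $\pi_6(S^3)=\mathbb Z/12$ and $\pi_6(\mathrm{Sp}(2))=0$ (Toda, 1962; Mimura and Toda, 1964). The proof is in Appendix A.4.

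### 3.3 Finite datasets and the valleys between them

For a finite set $X$, let $\ell_X$ be the Gaussian floor of the uniform law on $X$. A triangle with squared side lengths $A,B,C$ has squared circumradius
$$
R(A,B,C)=\frac{ABC}{2AB+2BC+2CA-A^2-B^2-C^2}.
$$
Call $X$ *generic* if its squared pairwise distances are distinct, and $R$ takes distinct values on distinct three-element subsets of these numbers. Call $X$ *nearly equidistant* if its largest squared distance is less than $9/8$ times its smallest.

**Theorem 3.9.** *Let $X$ be a generic, nearly equidistant set of $n\ge3$ points. If a finite subset $X'$ of any Euclidean space satisfies $\ell_{X'}=\ell_X$, then there is a distance-preserving bijection from $X$ to $X'$. For $d\ge11$, Lebesgue-almost every $n$-point subset of $\mathbb R^d$ is generic.*

**Remark 3.10.** Nothing is assumed about the geometry of $X'$. Suppose the coordinates of the data are independent draws from a fixed compactly supported density, with $d\ge11$. Hoeffding's inequality then shows that both hypotheses hold with probability at least $1-n^2e^{-cd}$, where $c>0$ depends on that density. The proof is in Appendix A.5.

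## 4 EVALUATIONS

We report no numerical experiments. We evaluate the two main examples in closed form under Gaussian noise, as checks that are independent of the proofs.

**The three-dimensional pair:** Write $v=re^{i\theta}$. The noisy densities of $\mu_{\pm i}$ have the form $p=A(r,z)+B(r,z)\cos\psi$, where $\psi=\theta-\theta_1(r)\mp\theta_2(z)$. Hence
$$
|\nabla p|^2=(A_r+B_r\cos\psi+B\theta_1'\sin\psi)^2+(A_z+B_z\cos\psi\pm B\theta_2'\sin\psi)^2+r^{-2}B^2\sin^2\psi .
$$
The only term that depends on the sign is odd in $\psi$, while $p$ is even in $\psi$. That term drops out of $\int|\nabla p|^2/p$, so the floors agree by the first equality in (2).

**Parallel and orthogonal pairs:** Let $\Xi(t)=\mathbb Ee^{\sqrt t\,\xi}$, where $\xi$ is one coordinate of a uniform point on $S^3$. With $c$ uniform on $S^4$, the two noisy densities are
$$
\frac{e^{-(|a|^2+|b|^2+2)/(2\sigma^2)}}{(2\pi\sigma^2)^8}\;
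\mathbb E_c\!\left[\Xi\!\left(\frac{|a|^2+\langle c,\eta(a)\rangle}{2\sigma^4}\right)\Xi\!\left(\frac{|b|^2\pm\langle c,\eta(b)\rangle}{2\sigma^4}\right)\right],
$$
with $+$ for $M_\parallel$ and $-$ for $M_\perp$. On each sphere $|b|=\text{const}$, the vector $\eta(b)$ is symmetrically distributed. The two densities therefore have the same entropy for every $\sigma$.

## 5 DISCUSSION AND LIMITATIONS

**Implications for diffusion models.** Any schedule or diagnostic computed from population floors returns the same answer on $M_\parallel$ and $M_\perp$. The same holds for diagnostics based on the eigenvalue distribution of the optimal denoiser's Jacobian at each noise level, since this Jacobian equals $\sigma^2V_1$ under Gaussian noise. Such quantities can reveal intrinsic dimension, but they cannot certify the homotopy type of the data.

**What the summaries lose.** For Gaussian noise, $V_1(y)=\sigma^{-2}I+\nabla^2\log p_\sigma(y)$. The full matrix field at one noise level thus determines $p_\sigma$ up to an exponential tilt. Identifiability is lost when the location and orientation of the variance are discarded.

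**Cases not covered.** We do not treat bounded laws in dimensions one and two. For $3\le d\le7$, our result concerns only the first-order Gaussian floor. Theorem 3.5 requires isotropic noise. Theorem 3.9 leaves open whether every finite dataset in $\mathbb R^d$ is determined. Its proof uses exponentially small terms of the exact curve, so it does not give a stable reconstruction method.

## 6 RELATED WORK

The targets $h_k$, the expression of the floor as a conditional variance, and the observation that this variance concentrates between modes are taken from Zhang et al. (2025). They use these facts to design loss weights and do not consider identifiability. Xu et al. (2025) derive and estimate the first-order Gaussian floor. Its relation to mutual information is due to Guo et al. (2005). The results on the MMSE conjecture cited in Section 1 concern scalar laws. Those of Ledoux (2016) and Mansanarez et al. (2023) recover cumulants from derivatives of the curve at zero signal-to-noise ratio.

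Our constructions borrow ideas from several fields. Conjugating one factor of a product is a classical source of ambiguity in phase retrieval and homometric sets (Rosenblatt and Seymour, 1982). Using a different isometry on each piece of a decomposition is the idea behind the isospectral metrics of Gordon (2001) and Schueth (2001). The manifolds $M_\parallel$ and $M_\perp$ are not new: up to scale, they are focal submanifolds of the two isoparametric families with multiplicities $(4,3)$ of Ferus et al. (1981). Radeschi (2014) studies the foliations defined by such Clifford systems. Our contribution for this pair is the equality of its denoising quantities. Reconstruction from unlabeled distances was studied by Boutin and Kemper (2004), and the last step in the proof of Theorem 3.9 is a special case of an argument of Whitney (1932).

*Table 1: When the floor determines the data up to congruence.*

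| Data | Information given | Determined? | Source |
|---|---|---|---|
| $d=1$, unrestricted | Gaussian floor | No | arXiv:2612.27963 |
| $d=1$, finite support, among bounded laws | Gaussian floor | Yes | arXiv:2612.27963 |
| $d\ge3$, bounded, smooth, log-concave | Gaussian floor | No | Theorem 3.1 |
| $d\ge8$, bounded | All orders, all smooth isotropic noises, spectra of $V_1$ | No | Theorem 3.7 |
| $d=16$, uniform on a manifold | The same | Not even up to homotopy | Theorem 3.7 |
| Generic nearly equidistant set, among finite sets | Gaussian floor | Yes | Theorem 3.9 |

## 7 CONCLUSION

We asked whether the irreducible loss of DSM determines bounded data up to a rigid motion. In every dimension $d\ge3$ it does not. From dimension eight, higher orders and other smooth isotropic noises do not restore uniqueness, and in dimension sixteen they do not determine the homotopy type of the support. Table 1 places these results beside the scalar ones. Natural next questions are bounded laws in the plane and arbitrary finite datasets in higher dimension.

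## A Proofs for Theorems and Lemmas

### A.1 Proof of Theorem 3.1

Write $g_\iota(r,t)=(1+ir)(1+\iota t)$ and $f_\iota(v,z)=\langle v,g_\iota(|v|^2,|z|^2)\rangle$. Let $\Omega=\{|v|\le1,\ |z|\le1/2\}$.

**Part 1.** The polynomial $f_\iota$ and its first two derivatives are bounded on $\Omega$, uniformly in $\iota$. For small $\varepsilon$ we therefore have $1+\varepsilon f_\iota>0$ and $\|\nabla^2\log(1+\varepsilon f_\iota)\|\le1$ on $\Omega$. In the interior of $\Omega$,
$$
-\log(\alpha\beta)=\sum_{j\ge0}\big(|v|^{2j}+4^j|z|^{2j}\big)
$$
has Hessian at least $2I$. Hence (5) is log-concave. It is smooth with support $\Omega$. Since $f_\iota$ is odd in $v$, the normalizing constant is $Z=\int\alpha\beta$ for every $\iota$.

**Part 2.** Fix $\sigma$. For $j=0,1$, the vector field $v\mapsto\alpha(v)|v|^{2j}v$ commutes with every orthogonal map of $\mathbb A$, and so does its Gaussian convolution. The value of that convolution at $v\ne0$ is fixed by all reflections that fix $v$. It thus equals $\alpha_j(|v|)\,v$ for a real function $\alpha_j$.

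Let $\tilde\alpha(|v|)$ be the Gaussian convolution of $\alpha$, and let $\beta_j(z)$ be that of $\beta(z)|z|^{2j}$. The Gaussian kernel factorizes over $v$ and $z$. Expanding $g_\iota$ into its four terms gives
$$
Zp_\sigma(v,z)=\tilde\alpha(|v|)\beta_0(z)+\varepsilon\langle v,u_\iota\rangle,\qquad
u_\iota=\big(\alpha_0(|v|)+i\alpha_1(|v|)\big)\big(\beta_0(z)+\iota\beta_1(z)\big).
$$
The norm on $\mathbb A$ is multiplicative, so $|u_\iota|^2=(\alpha_0^2+\alpha_1^2)(\beta_0^2+\beta_1^2)$ does not depend on $\iota$.

For fixed $|v|$ and $z$, the distribution of $\langle v,u_\iota\rangle$ over the sphere depends on $u_\iota$ only through its norm. In polar coordinates, $\int p_\sigma\log p_\sigma$ is therefore independent of $\iota$. This holds for every $\sigma$, so (2) proves the claim.

**Part 3.** An isometry between two of these laws preserves $\Omega$ and hence fixes its centre. It also preserves the set of boundary points nearest to the centre, which is $\{v=0,\ |z|=1/2\}$. It therefore has the form $(v,z)\mapsto(Av,Bz)$ with $A$ and $B$ orthogonal.

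Such a map preserves $\alpha\beta$. Congruence thus gives $f_\iota(Av,Bz)=f_{\iota'}(v,z)$ on $\Omega$, and hence everywhere. Varying the direction of $v$ at fixed $|v|$ gives $A^\top g_\iota(r,t)=g_{\iota'}(r,t)$ for all $r,t>0$. The coefficients of $r$ and of $t$ give $A^\top i=i$ and $A^\top\iota=\iota'$. Since $A$ is orthogonal, $\langle i,\iota\rangle=\langle i,\iota'\rangle$. ∎

### A.2 Proof of Lemma 3.4

**Part 1.** By Fubini's theorem it suffices to treat $\mu_j=\lambda_{a_j,c_j}$. The vectors $c_1,\dots,c_4$ lie in $\mathbb R^5$, so some unit vector $e$ is orthogonal to all four. By (4), the orthogonal map $O=I\oplus Q_e$ carries each $\lambda_{a_j,c_j}$ to $\lambda_{a_j,-c_j}$. The invariance of $\kappa$ gives the identity.

**Part 2.** The unit quaternions act by isometries, so $K*\mu$ is fibred. Let $y=(a,b)$ and $y^*=(a,b^*)$ with $\eta(b^*)=-\eta(b)$. Given $(a',c)$, choose a unit vector $e$ orthogonal to $c$ and $\eta(b)$, and put $O=I\oplus Q_e$. Then $Oy$ lies in the fibre of $y^*$, and
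$$
(K*\lambda_{a',c})(y)=(K*\lambda_{a',-c})(Oy)=(K*\lambda_{a',-c})(y^*).
$$
Integrating against $\bar\mu(da',dc)$ proves the claim.

**Part 3.** By (4), the image of Lebesgue measure under $\eta$ is invariant under the negative of every reflection of $\mathbb R^5$. It is thus invariant under products of two reflections, which generate $\mathrm{SO}(5)$. Hence it is radial, and in particular invariant under $c\mapsto-c$. Lebesgue measure is fibred, so the substitution $c\mapsto-c$ in Definition 3.3 gives the claim. ∎

### A.3 Proof of Theorem 3.5

By Lemma 3.4(2), the noisy density of $\mu^*$ is $p^*$.

**Part 1.** Let $B_T$ be the ball of radius $T$ about the origin. Since $\operatorname{tr}V_k=\mathbb E[\|h_k\|^2\mid y]-\|s_k\|^2$, formula (1) gives $\int_{B_T}p\operatorname{tr}V_k=I_1-I_2$, where
$$
I_1=\int_{B_T}\!\int\frac{p(y)^2}{\nu(y-x)}\left\|\nabla_y^{k-1}\frac{\nabla\nu(y-x)}{p(y)}\right\|^2\mu(dx)\,dy,
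\qquad I_2=\int_{B_T}p\,\|\nabla^k\log p\|^2dy .
$$
Both are finite, because the integrands are continuous on compact sets.

Let $\rho_\delta$ be a smooth radial mollifier supported in $B_\delta$, with $\delta<1$. Define
$$
\kappa_\delta(y,y_1,y_2,x)=\frac{\Big\langle\nabla_y^{k-1}\big[\rho_\delta(y-y_1)\nabla\nu(y-x)\big],\ \nabla_y^{k-1}\big[\rho_\delta(y-y_2)\nabla\nu(y-x)\big]\Big\rangle}{\nu(y-x)} .
$$
This kernel is continuous. It is invariant under simultaneous orthogonal maps, because $\rho_\delta$ and $\nu$ are radial and the tensor inner product is orthogonally invariant. Apply Lemma 3.4(1) to the four fibred measures
$$
\mathbf 1_{B_T}\,p^2\,dy,\qquad\mathbf 1_{B_{T+2}}\,p^{-1}dy_1,\qquad\mathbf 1_{B_{T+2}}\,p^{-1}dy_2,\qquad\mu(dx).
$$
By Lemma 3.4(3), their mirrors are the same expressions in $p^*$ and $\mu^*$.

Integrating $\kappa_\delta$ against these measures gives $I_1$ with the differentiated factor $1/p$ replaced by $\rho_\delta*(1/p)$. As $\delta\to0$, this function converges to $1/p$ with all derivatives, uniformly on $B_T$. The same is true for $p^*$. Hence $I_1$ has the same value for $\mu$ and $\mu^*$.

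For $I_2$, repeat the argument with the kernel $\langle\nabla^k\rho_\delta(y-y_1),\nabla^k\rho_\delta(y-y_2)\rangle$. The four measures are now $\mathbf 1_{B_T}p\,dy$, two copies of $\mathbf 1_{B_{T+2}}\log p\,dy$, and $\mu$.

Thus $\int_{B_T}p\operatorname{tr}V_k$ is the same for both laws. The integrand is nonnegative, so letting $T\to\infty$ proves Part 1.

**Part 2.** We show that the variance matrices at mirrored points are orthogonally similar.

*Step 1: the variance involves one Hessian.* Choose a smooth function $K$ on $[0,\infty)$ with $K''=(\tau')^2/\tau$. With $w=y-x$,
$$
\nu(w)\,h_1h_1^\top=4K''(|w|^2)\,ww^\top=\nabla_w^2\big[K(|w|^2)\big]-2K'(|w|^2)I .
$$
Put $F=K(|\cdot|^2)*\mu$ and $\tilde F=K'(|\cdot|^2)*\mu$. Then
$$
V_1=\frac{\nabla^2F-2\tilde FI}{p}-\frac{\nabla p\,\nabla p^\top}{p^2}.\tag{6}
$$
By Lemma 3.4(2), the variance for $\mu^*$ is given by (6) with $F^*,\tilde F^*,p^*$.

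*Step 2: derivatives of fibred functions.* Fix $y=(a,b)$ with $b\ne0$, and $y^*=(a,b^*)$ with $\eta(b^*)=-\eta(b)$. Away from $b=0$ the map $\eta$ is a submersion, so $F=G(a,\eta(b))$ with $G$ smooth there. Let $Q_1,\dots,Q_5$ correspond to the standard basis of $\mathbb R^5$, and let $\gamma=\nabla_cG(a,\eta(b))$. By (3),
$$
\begin{aligned}
\nabla_aF&=\nabla_aG,&\nabla_bF&=2Q_\gamma b,\\
\nabla^2_{aa}F&=\nabla^2_{aa}G,&\nabla^2_{ab}F&=2\sum_j(\nabla_a\partial_{c_j}G)(Q_jb)^\top,\\
&&\nabla^2_{bb}F&=2Q_\gamma+4\sum_{j,l}(\partial_{c_j}\partial_{c_l}G)\,(Q_jb)(Q_lb)^\top .
\end{aligned}\tag{7}
$$
The derivatives of $F^*$ at $y^*$ are given by (7) with the same derivatives of $G$, with $b^*$ in place of $b$, and with $Q'_c=-Q_c$ in place of $Q_c$.

*Step 3: an isometry that matches these derivatives.* Write $\gamma=|\gamma|e$ for a unit vector $e$, chosen arbitrarily if $\gamma=0$. For every $c\in\mathbb R^5$, (3) gives
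$$
|Q_cb|^2=|c|^2|b|^2,\qquad
\langle Q_eQ_cb,Q_cb\rangle=2\langle c,e\rangle\langle c,\eta(b)\rangle-|c|^2\langle e,\eta(b)\rangle .
$$
The same values result from $(Q',b^*)$. Indeed, $Q'$ satisfies the same anticommutation relation, $|b^*|=|b|$, and $\langle Q'_cb^*,b^*\rangle=\langle c,\eta(b)\rangle$.

Let $\Pi_\pm=(I\pm Q_e)/2$ and $\Pi'_\pm=(I\pm Q'_e)/2$. These are orthogonal projections of rank four. The identities above show that $|\Pi_\pm Q_cb|=|\Pi'_\pm Q'_cb^*|$ for all $c$. Therefore $\Pi_\pm Q_cb\mapsto\Pi'_\pm Q'_cb^*$ is a well-defined linear isometry. Extend it to an isometry $U_\pm$ from the range of $\Pi_\pm$ onto the range of $\Pi'_\pm$. Then $U=U_+\oplus U_-$ is orthogonal and satisfies
$$
UQ_cb=Q'_cb^*\ \text{ for all }c,\qquad UQ_\gamma U^\top=Q'_\gamma .
$$

*Step 4: conclusion.* Let $O=I\oplus U$. By (7), $\nabla^2F^*(y^*)=O\nabla^2F(y)O^\top$. The first line of (7), applied to $p$, gives $\nabla p^*(y^*)=O\nabla p(y)$. By (6), the variance for $\mu^*$ at $y^*$ is $OV_1(y)O^\top$.

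The density, the score norm and the eigenvalues thus agree at $y$ and $y^*$. By Lemma 3.4(3), the distribution of $(a,\eta(b))$ under $p$ equals that of $(a,-\eta(b))$ under $p^*$. The set $\{b=0\}$ is null, so the joint distributions agree. ∎

### A.4 Proof of Theorem 3.7

**Part 1.** Let $e_1,\dots,e_5$ be the standard basis of $\mathbb R^5$, and take $\mu=\sum_{j=1}^5\frac j{15}\lambda_{0,e_j}$. By Theorem 3.5 it suffices to show that $\mu$ and $\mu^*$ are not congruent.

Both laws have mean zero and both supports span $\{0\}\times\mathbb H^2$. A congruence would thus restrict to an orthogonal map $U$ of $\mathbb H^2$. The five fibres are the connected components of the support and have distinct masses, so $U$ maps $\eta^{-1}(e_j)$ onto $\eta^{-1}(-e_j)$. It therefore maps the positive eigenspace of $Q_j$ onto the negative one, which means $UQ_jU^\top=-Q_j$.

Conjugation by $U$ then changes the sign of $Q_1Q_2Q_3Q_4Q_5$. However,
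$$
Q_1\,(Q_2Q_3)\,(Q_4Q_5)=\operatorname{diag}(1,-1)\operatorname{diag}(-i,i)\operatorname{diag}(-i,-i)=-I,
$$
which is fixed by every conjugation. This is a contradiction.

**Part 2.** The two manifolds are $\{(a,b):|a|=1,\ \eta(b)=\pm\eta(a)\}$. With $a$ uniform on $S^7$, define
$$
\mu_\parallel=\mathbb E_a\lambda_{a,\eta(a)},\qquad\mu_\perp=\mathbb E_a\lambda_{a,-\eta(a)}=\mu_\parallel^* .
$$
The isometries $(a,b)\mapsto(ga,gbu)$, with $g\in\mathrm{Sp}(2)$ and $|u|=1$, act transitively on each manifold and preserve these laws. Each law is therefore the normalized Riemannian volume, and Theorem 3.5 applies to the pair.

The map $(a,u)\mapsto(a,au)$ is a diffeomorphism from $S^7\times S^3$ to $M_\parallel$. The manifold $M_\perp$ is the set of quaternionic $2\times2$ matrices with orthonormal columns, which is $\mathrm{Sp}(2)$. Their sixth homotopy groups are $\mathbb Z/12$ and $0$.

**Part 3.** The uniform law on a product is the product of the uniform laws. To replace one factor $M_\parallel$ by $M_\perp$, apply Theorem 3.5 with $b$ the second vector of that factor and $a$ all remaining coordinates. The $j$th product has sixth homotopy group $(\mathbb Z/12)^j$, so no two products are homotopy equivalent. ∎

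### A.5 Proof of Theorem 3.9

Appending zero coordinates does not change the MMSE, so we may assume that $X$ and $X'$ lie in the same $\mathbb R^d$.

**Step 1: an expansion over subsets.** The derivative of the mutual information $I(x;y)$ with respect to $\sigma^{-2}$ is half the MMSE (Guo et al., 2005). The mutual information tends to $0$ as $\sigma\to\infty$ and to $\log n$ as $\sigma\to0$. The floor therefore determines $n$ and the conditional entropy $H(x\mid y)$ at every $\sigma$.

Put $\phi_j=\varphi_\sigma(y-x_j)$ and $\Phi(t)=t\log t$. Then
$$
nH(x\mid y)=\int\Big[\Phi\Big(\sum_j\phi_j\Big)-\sum_j\Phi(\phi_j)\Big]dy .
$$
By inclusion–exclusion, $\Phi(\sum_j\phi_j)$ is the sum over nonempty $S\subset X$ of the mixed differences of $\Phi$ at $0$ with increments $(\phi_j)_{j\in S}$. Since $\Phi^{(m)}(t)=(-1)^m(m-2)!\,t^{1-m}$ for $m\ge2$,
$$
nH(x\mid y)=\sum_{|S|\ge2}(-1)^{|S|}C_S(\sigma),\qquad C_S=\int\Theta_S\,dy,\tag{8}
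$$
where, for $m=|S|$,
$$
\Theta_S=(m-2)!\int_{\prod_{j\in S}[0,\phi_j]}\Big(\sum_{j\in S}t_j\Big)^{1-m}dt .
$$
Each $C_S$ is positive and depends only on the congruence class of $S$.

**Step 2: the rate of each term.** Let $\phi_-$ and $\phi_+$ be the smallest and largest of the $\phi_j$, $j\in S$. Restricting the integral to $[0,\phi_-]^m$ and scaling gives $\Theta_S\ge c_m\phi_-$ with $c_m>0$. For an upper bound, let $t$ be a variable with range $[0,\phi_-]$ and let $u$ be the sum of the others. Then
$$
\Theta_S\le\int_0^{\phi_-}\!\!\int_0^{m\phi_+}\frac{u^{m-2}}{(t+u)^{m-1}}\,du\,dt
\le\phi_-\Big(1+\log\frac{(m+1)\phi_+}{\phi_-}\Big).
$$
Here $\log(\phi_+/\phi_-)=O((1+|y|)/\sigma^2)$.

Let $y_S$ and $r_S$ be the centre and radius of the smallest ball containing $S$. The centre lies in the convex hull of the points of $S$ on the boundary of that ball. Hence
$$
r_S^2+|y-y_S|^2\le\max_{j\in S}|y-x_j|^2\le(r_S+|y-y_S|)^2 .
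$$
Integrating the two bounds on $\Theta_S$ gives, as $\sigma\to0$,
$$
C_S(\sigma)=\exp\Big(-\frac{r_S^2+o(1)}{2\sigma^2}\Big).\tag{9}
$$

A pair at squared distance $A$ has $r_S^2=A/4$. In general, $r_S^2$ is at least the variance of the uniform law on $S$. If all squared distances are at least $\delta$, this gives $r_S^2\ge\delta(m-1)/(2m)$. In particular,
$$
r_S^2\ge\delta/3\ \text{ for }|S|\ge3,\qquad r_S^2\ge3\delta/8\ \text{ for }|S|\ge4.\tag{10}
$$

**Step 3: the distances agree.** Let $\delta$ be the smallest squared distance in $X$. By (9) and (10), the closest pairs dominate (8), and the same holds for $X'$. So $X'$ also has smallest squared distance $\delta$, and (10) applies to both sets.

Subtract the two expansions and cancel pairs of equal length, with multiplicity. The sets have equally many pairs, so if any pair remains, a pair of $X$ remains. The smallest remaining squared distance is then below $9\delta/8$ and occurs on one side only. Its rate is below $9\delta/32<\delta/3$, so its terms dominate the difference. This is impossible, because the difference is zero.

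The two sets thus have the same distances. These are distinct, so they define a length-preserving bijection between the pairs of $X$ and the pairs of $X'$.

**Step 4: the triangles agree.** Every triangle in either set now has squared sides in $[\delta,9\delta/8)$. It is acute, so $r_S^2$ is the value of $R$ at its squared sides. Its largest angle lies in $[\pi/3,\pi/2)$, so the law of sines gives $r_S^2<3\delta/8$.

Cancel the triangles whose three side lengths occur as a triangle in both sets. The remaining triangles correspond to distinct three-element sets of distances, so their rates are distinct by genericity. By (10), these rates are smaller than those of all subsets with at least four points. If any triangle remained, the one with the smallest rate would dominate the difference. So none remains, and the bijection of pairs maps triangles onto triangles.

**Step 5: from pairs to points.** Two pairs share a point exactly when they lie in a common triangle. A family of $n-1$ pairs is the set of all pairs through one point exactly when its members meet pairwise and no three of them form a triangle. The bijection preserves these properties, so it induces a bijection of points. Each pair is the intersection of the families of its two endpoints. The bijection of points therefore induces the given bijection of pairs, and it preserves all distances.

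**Step 6: genericity.** Each excluded coincidence is a rational equation in the squared distances among at most twelve points. For $d\ge11$, these distances range over a set with nonempty interior. The function $R$ depends nontrivially on each argument, so none of the equations holds identically. Their solutions, together with the zeros of the denominators, form a finite union of null sets. ∎
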